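\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm,hyperref}
\usepackage[margin=1.0in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{Example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[The lattice of equilibria]{Log sub-additivity and the lattice of equilibria for time-inconsistent stopping of Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We fix a continuous discount function with a finite negative slope at the origin, and ask what the set of equilibrium stopping regions can be for a continuous-time Markov chain with bounded rates and a bounded nonnegative payoff. If the discount function is log sub-additive, the weak equilibria and the strong equilibria each form a complete lattice. Thus there is a worst equilibrium as well as a best one, and we find the sharp bound on the difference of their values. On $n$ states, a greedy rule finds the best one from at most $n+1$ policy evaluations. If in addition the discount function is not exponential, then every finite lattice occurs, and a single step of the iteration of Bayraktar, Zhang and Zhou, which has the same limit as the greedy rule, is NP-hard. If the discount function is not log sub-additive, then some finite chain has no weak equilibrium, and deciding existence is NP-hard. In particular, every finite chain has a strong equilibrium if and only if the discount function is log sub-additive.
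\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Let $X$ be a continuous-time Markov chain with bounded rates on a finite or countable set $\X$, let $f\ge0$ be a bounded payoff, and let $\delta$ be a continuous discount function with $-\infty<\delta'(0)<0$. Unless $\delta$ is exponential, a solution of
\[
\sup_{\tau}\E_x[\delta(\tau)f(X_\tau)]
\]
may be abandoned when the agent reconsiders it later. Following \cite{Strotz}, one looks instead for a stopping region $S\subset\X$ from which none of her selves wishes to depart. For $\eps\ge0$ put
\[
\tau_S^\eps:=\inf\{t\ge\eps:X_t\in S\},\qquad J^\eps(x,S):=\E_x\big[\delta(\tau_S^\eps)f(X_{\tau_S^\eps})\big],
\]
and write $\tau_S:=\tau^0_S$ and $J:=J^0$. Never stopping pays zero. The three notions below are due to \cite{HN}, \cite{CL} and \cite{BZZ} respectively, and we use the names given to them in \cite{BZZ}.

\begin{defn}
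A set $S\subset\X$ is a mild equilibrium if $f(x)\le J(x,S)$ for all $x\notin S$. A mild equilibrium $S$ is a weak equilibrium if every $x\in S$ satisfies
\begin{equation}\label{weak}
\liminf_{\eps\searrow0}\frac{f(x)-J^\eps(x,S)}{\eps}\ge0,
\end{equation}
and it is a strong equilibrium if every $x\in S$ satisfies
\begin{equation}\label{strong}
f(x)\ge J^\eps(x,S)\quad\text{for all $\eps$ in some interval $(0,\eps(x))$.}
\end{equation}
A mild equilibrium $S$ is optimal if $J(\cdot,S)\ge J(\cdot,R)$ for every mild equilibrium $R$.
\end{defn}

The existing theory rests on the assumption that $\delta$ is \emph{log sub-additive}:
\begin{equation}\label{LS}
\delta(s)\delta(t)\le\delta(s+t),\qquad s,t\ge0.
\end{equation}
This is a form of decreasing impatience, and it covers hyperbolic discounting and mixtures of exponentials. Under \eqref{LS}, an optimal equilibrium is obtained in \cite{HZ19,HZ20} by intersecting all equilibria; see \cite{HW} for multi-dimensional processes. Bayraktar, Zhang and Zhou \cite{BZZ} prove that an optimal mild equilibrium of an irreducible chain is strong, a result carried over to one-dimensional diffusions, under further conditions, in \cite{BWZ1}. They also show that the smallest mild equilibrium is $S_\infty:=\bigcup_nS_n$, where
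\begin{equation}\label{BZZ}
S_0:=\emptyset,\qquad S_{n+1}:=S_n\cup\Big\{x\notin S_n:\ f(x)>\sup_{S_n\subset R\subset\X\setminus\{x\}}J(x,R)\Big\}.
\end{equation}

These results concern the best equilibrium. The two-state example of \cite[Section 4]{BZZ} shows that other strong equilibria may exist, and an agent who has settled into one of them has no local reason to leave it. This leads to the question of the present paper.
\begin{quote}
\emph{Fix $\delta$. As the chain and the payoff vary, what can the set of all strong equilibria be, and how hard is it to find its members?}
\end{quote}

The answer has four parts. First, under \eqref{LS} the strong equilibria form a complete lattice under inclusion, and so do the weak ones (Theorem \ref{T1}). In particular there is a \emph{worst} strong equilibrium, which all the others dominate at every state. We determine exactly how much can be lost in it (Proposition \ref{gap}). For $\delta(t)=1/(1+\beta t)$ the sharp bound is about $20.4\%$ of the largest payoff, whatever the value of $\beta$.

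Second, under \eqref{LS} the best equilibrium of a finite chain can be found without solving any stopping problem. Start from the empty set $S$, and keep adding the state at which the regret $f-J(\cdot,S)$ is largest, until no regret is positive (Theorem \ref{T2}). By comparison, a step of \eqref{BZZ} maximizes over exponentially many sets, and a step of its discrete-time analogue \cite[Lemma 2.1]{BWZ2} solves an infinite-horizon pre-commitment problem. For a mixture of $m$ exponentials and $n$ states, the greedy rule needs $O(mn^3)$ arithmetic operations in total. We know of no earlier polynomial bound for computing an optimal equilibrium under non-exponential discounting. The recent algorithm of \cite{WZ} has a different purpose: it produces a weak equilibrium for diffusions on a finite horizon.

Third, for finite chains the lattice property is the only restriction on the ordered set of equilibria. For each non-exponential $\delta$ satisfying \eqref{LS}, every finite lattice is the lattice of strong equilibria of some finite chain. For each such $\delta$ it is NP-hard to decide whether there is a third strong equilibrium, and it is NP-hard to compute the first iterate $S_1$ in \eqref{BZZ} (Theorem \ref{T3}). So the first step of \eqref{BZZ} is hard even when its limit can be computed in polynomial time.

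Fourth, \eqref{LS} cannot be weakened. If it fails at a single pair $(s,t)$, then each main conclusion of \cite{BZZ} fails on some finite irreducible chain, and the existence of a weak or strong equilibrium becomes NP-hard to decide (Theorem \ref{T4}). The closest earlier result is \cite[Example 3.1]{HZ19}, a discrete-time problem with no equilibrium, in which the discount function is chosen to decay quickly. Here the discount function is given, and the chain has to be built for it.

Several of our tools have precedents. Lemmas \ref{L1} and \ref{L2} restate computations from \cite{BZZ}. The estimates in Lemmas \ref{L3} and \ref{L4} are extracted from the proofs of the two main theorems there. That equilibria behave well under intersection goes back to \cite{HZ19,HZ20} and \cite[Lemma 4.2]{BWZ2}. The downward iteration from $\X$ in Section \ref{S22} is the analogue of \cite[Theorem 3.1]{HZ19}, and the order-theoretic argument is that of Tarski \cite{Tarski}. In time-consistent stopping, the largest regret appears as the duality gap of \cite{EK}, and choosing states one at a time recalls the computation of Gittins indices in \cite{VWB}. Optimization over stationary policies with several discount factors is known to be NP-hard for constrained Markov decision processes \cite{Feinberg}. Our main new device is Proposition \ref{P1}, which turns any nonzero value of $\delta(s+t)-\delta(s)\delta(t)$ into logical gates. A positive value gives AND and OR, and a negative value gives NAND and NOR.

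Section 2 states and proves the four theorems. Section 3 illustrates them on small chains. Section 4 compares the values of the best and the worst equilibrium.

\section{The Main Results}

Let $Q=(q_{xy})$ be the generator of $X$, and let $\lambda_x:=\sum_{y\ne x}q_{xy}$. The next two assumptions hold throughout the paper. They do not include \eqref{LS}.

\begin{assumption}\label{A1}
The set $\X$ is finite or countable, there is $\lambda\in(0,\infty)$ with $\lambda_x\le\lambda$ for all $x$, and $f:\X\to[0,\infty)$ is bounded.
\end{assumption}

\begin{assumption}\label{A2}
The function $\delta:[0,\infty)\to[0,1]$ is continuous and nonincreasing, with $\delta(0)=1$ and $\delta(t)\to0$ as $t\to\infty$. It is differentiable at $0$, and $r:=-\delta'(0)\in(0,\infty)$.
\end{assumption}

We call a pair $(X,f)$ as in Assumption \ref{A1} a \emph{model}, and we say that it is finite or irreducible when $X$ is. We call $\delta$ exponential if $\delta(t)\equiv e^{-rt}$. In statements about complexity, $\delta$ is fixed and the input is a finite model with rational rates and payoffs.

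The first theorem describes the order structure of the equilibria.

\begin{thm}\label{T1}
Suppose \eqref{LS} holds. Then in every model the following are true.

(i) Each $A\subset\X$ is contained in a smallest mild equilibrium, denoted $\langle A\rangle$.

(ii) The weak equilibria form a complete lattice under inclusion, and so do the strong equilibria. In both lattices the join of a family $(R_i)$ is $\langle\bigcup_iR_i\rangle$, and the least element is $S_*:=\langle\emptyset\rangle$, which is an optimal mild equilibrium.

(iii) Let $S^{\rm w}$ and $S^{\rm s}$ be the largest weak and the largest strong equilibrium. Then
\[
J(\cdot,S^{\rm w})\le J(\cdot,S)\le J(\cdot,S_*)
\]
for every weak equilibrium $S$. If $S$ is strong, the same holds with $S^{\rm s}$ in place of $S^{\rm w}$.
\end{thm}

The second theorem constructs the extreme elements. Define the \emph{regret} of a region $S$, and its supremum, by
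\[
h_S:=f-J(\cdot,S),\qquad \alpha(S):=\sup_{x\in\X}h_S(x).
\]
Since $h_S=0$ on $S$ and $h_\emptyset=f$, we have $\alpha(S)\ge0$. Equality holds exactly when $S$ is a mild equilibrium. A \emph{policy evaluation} is the computation of $J(\cdot,S)$ for one set $S$.

\begin{thm}\label{T2}
Suppose \eqref{LS} holds.

(i) Let $A\subset\X$ have finite complement, and set $G_0:=A$. As long as $\alpha(G_k)>0$, choose any maximizer $x_k$ of $h_{G_k}$ and set
\begin{equation}\label{greedy}
G_{k+1}:=G_k\cup\{x_k\}.
\end{equation}
This procedure ends at $\langle A\rangle$. In particular, for a finite model $S_*$ is found with $|S_*|+1$ policy evaluations.

(ii) Let $\delta(t)=\sum_{j=1}^mw_je^{-\rho_jt}$ with positive rational $w_j,\rho_j$, and let $|\X|=n<\infty$. Then $S_*$ can be computed with $O(mn^3)$ arithmetic operations. The sets $S_*$, $S^{\rm s}$ and $S^{\rm w}$ can be computed in polynomial time. Hence uniqueness of the weak equilibrium, and of the strong equilibrium, can be decided in polynomial time.
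\end{thm}

The third theorem shows what can lie between the two extremes.

\begin{thm}\label{T3}
Suppose \eqref{LS} holds and $\delta$ is not exponential.

(i) For every finite lattice $L$ there is a finite irreducible model whose weak and strong equilibria coincide and form a lattice isomorphic to $L$.

(ii) For finite irreducible models, it is NP-hard to decide whether there are at least three strong equilibria, and \#P-hard to count them. The same is true for weak equilibria.

(iii) Given a finite irreducible model and a state $x$, it is NP-hard to decide whether $x\notin S_1$, where $S_1$ is defined in \eqref{BZZ}.
\end{thm}

The last theorem identifies the role of log sub-additivity.

\begin{thm}\label{T4}
Condition \eqref{LS} is equivalent to each of the following statements.

(a) Every finite irreducible model has a weak equilibrium.

(b) Every finite irreducible model has a strong equilibrium.

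(c) Every finite irreducible model has an optimal mild equilibrium.

(d) In every finite irreducible model, each optimal mild equilibrium is strong.

(e) In every finite irreducible model, $S_\infty$ is a mild equilibrium.

\noindent If \eqref{LS} fails, then it is NP-hard to decide whether a finite irreducible model has a weak equilibrium, and also whether it has a strong one.
\end{thm}

\begin{remark}
Each reduction below uses only finitely many rational constants that depend on $\delta$. So the hardness statements hold for each individual $\delta$, and $\delta$ need not be computable.
\end{remark}

\subsection{Proof of Theorem \ref{T1}}

For $x\in\X$ and $S\subset\X$, put
\[
K(x,S):=\frac1{\lambda_x+r}\sum_{y\neq x}q_{xy}J(y,S).
\]
The following lemma is \cite[Proposition 2.1 and Corollary 2.1]{BZZ}. We give the proof to make clear that it uses neither \eqref{LS} nor irreducibility.

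\begin{lemma}\label{L1}
Let $x\in S$. Then \eqref{weak} holds if and only if $f(x)\ge K(x,S)$. If $f(x)>K(x,S)$, then \eqref{strong} holds.
\end{lemma}

\begin{proof}
Let $g_\eps(y):=\E_y[\delta(\eps+\tau_S)f(X_{\tau_S})]$. Since $Q$ is a bounded operator on bounded functions,
\[
J^\eps(x,S)=\E_x[g_\eps(X_\eps)]=g_\eps(x)+\eps\sum_{y\ne x}q_{xy}\big(g_\eps(y)-g_\eps(x)\big)+O(\eps^2).
\]
Here $g_\eps(x)=\delta(\eps)f(x)$, and $g_\eps\to J(\cdot,S)$ uniformly because $\delta$ is uniformly continuous. Hence
\[
f(x)-J^\eps(x,S)=(\lambda_x+r)\big(f(x)-K(x,S)\big)\eps+o(\eps).\qedhere
\]
\end{proof}

\begin{lemma}\label{L2}
Suppose \eqref{LS} holds. Then $\delta(t)\ge e^{-rt}$ for all $t$, and the following are true.

(i) If $S\subset R$, then for all $x\in\X$ and $\eps\ge0$,
\[
J^\eps(x,R)-J^\eps(x,S)\le\E_x\big[\delta(\tau^\eps_R)\,h_S(X_{\tau^\eps_R})\big].
\]
In particular, $J^\eps(\cdot,R)\le J^\eps(\cdot,S)$ when $S$ is a mild equilibrium.

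(ii) If $x\notin S$, then $J(x,S)\ge K(x,S)$. The inequality is strict if $\delta$ is not exponential and $J(x,S)>0$.

(iii) If $S$ is a weak equilibrium, then $e^{-rt}J(X_t,S)$ is a supermartingale.
\end{lemma}

\begin{proof}
We have $\delta(t)\ge\delta(t/n)^n\to e^{-rt}$. Let $\sigma$ be a stopping time, and let $\tau:=\inf\{t\ge\sigma:X_t\in S\}$. By \eqref{LS}, $f\ge0$ and the strong Markov property,
\begin{equation}\label{basic}
\E_x[\delta(\tau)f(X_\tau)]\ge\E_x[\delta(\sigma)J(X_\sigma,S)].
\end{equation}
The choice $\sigma=\tau_R^\eps$ gives $\tau=\tau_S^\eps$, which proves (i).

Part (ii) is clear if $K(x,S)=0$. Otherwise take $\sigma$ to be the first jump time, which is independent of $X_\sigma$. Then \eqref{basic} reads
\[
J(x,S)\ge\E_x[\delta(\sigma)]\,\frac{\lambda_x+r}{\lambda_x}\,K(x,S).
\]
Moreover $\E_x[\delta(\sigma)]\ge\E_x[e^{-r\sigma}]=\lambda_x/(\lambda_x+r)$, strictly if $\delta$ is not exponential.

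For (iii), let $V:=J(\cdot,S)$. By (ii) and Lemma \ref{L1}, $V\ge K(\cdot,S)$ on all of $\X$. This says that $QV\le rV$, and the claim follows from Dynkin's formula.
\end{proof}

The next lemma is a maximum principle for the regret. Let
\[
c:=\int_0^\infty\delta(t)\lambda e^{-\lambda t}\,dt<1.
\]

\begin{lemma}\label{L3}
Suppose \eqref{LS} holds. If $S\subset R$ and $x\notin R$, then
\begin{equation}\label{maxp}
h_S(x)\le h_R(x)+c\,\alpha(S).
\end{equation}
Consequently, every mild equilibrium that contains $S$ also contains $\{h_S>c\,\alpha(S)\}$.
\end{lemma}

\begin{proof}
As $x\notin R$, the time $\tau_R$ is at least the first jump time, so $\E_x[\delta(\tau_R)]\le c$. By Lemma \ref{L2}(i),
\[
h_S(x)-h_R(x)=J(x,R)-J(x,S)\le c\,\alpha(S).
\]
If $R$ is a mild equilibrium, then $h_R\le0$, and the second claim follows.
\end{proof}

\begin{lemma}\label{L4}
Suppose \eqref{LS} holds. Let $R$ be a mild equilibrium, and let $x\in R$ satisfy $f(x)\le K(x,R)$. Then $R\setminus\{x\}$ is a mild equilibrium.
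\end{lemma}

\begin{proof}
Put $S:=R\setminus\{x\}$ and $a:=\max\{h_S(x),0\}$. Since $h_S\le a$ on $R$, Lemma \ref{L2}(i) gives $J(\cdot,R)-J(\cdot,S)\le a$. By the hypothesis and Lemma \ref{L2}(ii),
\[
h_S(x)=f(x)-J(x,S)\le K(x,R)-K(x,S)\le\frac{\lambda_x}{\lambda_x+r}\,a.
\]
Therefore $a=0$, and $J(\cdot,S)\ge J(\cdot,R)\ge f$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
(i) Let $S$ be the intersection of a nonempty family of mild equilibria. Each $x\notin S$ lies outside some member of the family, so $h_S(x)\le c\,\alpha(S)$ by Lemma \ref{L3}. Since $h_S=0$ on $S$, we get $\alpha(S)\le c\,\alpha(S)$. Thus $S$ is a mild equilibrium. As $\X$ is a mild equilibrium, we may define $\langle A\rangle$ as the intersection of all mild equilibria containing $A$.

(ii) For a mild equilibrium $R$, let $\Phi_{\rm w}(R)$ be the set of $x\in R$ that satisfy \eqref{weak} for the region $R$. Define $\Phi_{\rm s}(R)$ in the same way using \eqref{strong}. The weak and the strong equilibria are the fixed points of these two maps. Let $\Phi$ be either map.

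We first check that $\Phi(R)$ is a mild equilibrium. If $x\in R\setminus\Phi(R)$, then $f(x)\le K(x,R)$ by Lemma \ref{L1}, so $R\setminus\{x\}$ is a mild equilibrium by Lemma \ref{L4}. The set $\Phi(R)$ is the intersection of $R$ with all these sets, and the proof of (i) applies.

Next, $\Phi$ is monotone. Indeed, if $S\subset R$ are mild equilibria, then $J^\eps(\cdot,R)\le J^\eps(\cdot,S)$ for all $\eps$ by Lemma \ref{L2}(i), and so $\Phi(S)\subset\Phi(R)$.

Now let $(R_i)$ be any family of fixed points, possibly empty, and put $R:=\langle\bigcup_iR_i\rangle$. The mild equilibrium $\Phi(R)$ contains $\Phi(R_i)=R_i$ for each $i$, so it contains $R$. Hence $R$ is a fixed point. Every fixed point that contains all $R_i$ is a mild equilibrium and therefore contains $R$. So $R$ is the join of the family. A partially ordered set in which every family has a join is a complete lattice, and its least element is the join $S_*$ of the empty family. Finally, $S_*$ is an optimal mild equilibrium by Lemma \ref{L2}(i).

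(iii) Apply Lemma \ref{L2}(i) to the inclusions $S_*\subset S\subset S^{\rm w}$, or $S_*\subset S\subset S^{\rm s}$.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}\label{S22}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
(i) Suppose $G_k\subset\langle A\rangle$ and $\alpha(G_k)>0$. The regret vanishes outside the finite set $\X\setminus G_k$, so a maximizer $x_k$ exists and is not in $G_k$. Since $h_{G_k}(x_k)>c\,\alpha(G_k)$, Lemma \ref{L3} gives $x_k\in\langle A\rangle$. Thus the sets $G_k$ increase strictly inside $\langle A\rangle$, and the procedure ends. The last set is a mild equilibrium containing $A$, so it equals $\langle A\rangle$.

(ii) We have $J(\cdot,S)=\sum_jw_jv_j$, where $v_j(x):=\E_x[e^{-\rho_j\tau_S}f(X_{\tau_S})]$. Let $M_j(S)$ be the matrix whose row $x$ is that of the identity $I$ for $x\in S$, and that of $\rho_jI-Q$ for $x\notin S$. It is strictly diagonally dominant, and $M_j(S)v_j=f\one_S$. Inverting the matrices $M_j(\emptyset)$ costs $O(mn^3)$ operations. A step of \eqref{greedy} changes one row of each matrix, so the Sherman--Morrison formula updates all the inverses, and hence $J(\cdot,G_k)$, in $O(mn^2)$ operations. This gives the total $O(mn^3)$. The entries of the inverses are ratios of minors, so they have polynomial bit length.

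To find $S^{\rm w}$ or $S^{\rm s}$, iterate the corresponding map $\Phi$ starting from $\X$. The iterates decrease, and by monotonicity they contain every fixed point. So they reach the largest fixed point within $n$ steps. By Lemma \ref{L1}, $\Phi_{\rm w}(S)$ can be read off from $J(\cdot,S)$. To compute $\Phi_{\rm s}(S)$, take $x\in S$ and consider the analytic function
\[
g(\eps):=f(x)-J^\eps(x,S)=f(x)-\sum_jw_j\big(e^{\eps(Q-\rho_jI)}v_j\big)(x),\qquad g(0)=0.
\]
By the Cayley--Hamilton theorem, $g'$ solves a homogeneous linear differential equation of order $mn$ with constant coefficients. The numbers
\[
g^{(k)}(0)=-\sum_jw_j\big((Q-\rho_jI)^kv_j\big)(x),\qquad 1\le k\le mn,
\]
can be computed in polynomial time. If they all vanish, then $g\equiv0$ and \eqref{strong} holds. Otherwise \eqref{strong} holds exactly when the first nonzero one is positive.

The weak equilibrium is unique if and only if $S_*=S^{\rm w}$, and the strong one is unique if and only if $S_*=S^{\rm s}$.
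\end{proof}

\begin{remark}
By Lemma \ref{L3}, a step of \eqref{greedy} may add any nonempty subset of $\{h_{G_k}>c\,\alpha(G_k)\}$. So the maximizer does not have to be located exactly.
\end{remark}

\begin{remark}
The greedy rule also gives $S_*$ when $\X$ is infinite. For $F\subset\X$, let $f_F$ equal $f$ on $F$ and $\sup f$ elsewhere. For finite $F$, run \eqref{greedy} with payoff $f_F$ from $A=F^c$, and let $G_F\subset F$ be the set of added states. Then $G_{F_n}\uparrow S_*$ for any finite sets $F_n\uparrow\X$.

To see this, let $F\subset F'$ and let $R$ be a mild equilibrium for $f_{F'}$. On every path, the region $R\cup F^c$ with payoff $f_F$ earns at least as much as $R$ with payoff $f_{F'}$. So $R\cup F^c$ is a mild equilibrium for $f_F$. Taking $F'=F_{n+1}$ and $F'=\X$ shows that $G_{F_n}$ increases to some $G\subset S_*$. For $x\notin G$ and $n$ large, $f(x)$ is at most the value of $G_{F_n}\cup F_n^c$ under $f_{F_n}$. This value tends to $J(x,G)$ by bounded convergence, because a path visits finitely many states in bounded time and $\delta$ vanishes at infinity. Hence $G$ is a mild equilibrium, and $G=S_*$.
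\end{remark}

\subsection{Proof of Theorem \ref{T3}}

We begin with a construction that does not assume \eqref{LS}, since it is also needed for Theorem \ref{T4}.

In the chains built below, every state is left at the same rate $N$. The jump times are then independent of the sequence of visited states. A payoff collected at the $j$th jump is discounted on average by
\[
d_N(j):=\E[\delta(\Gamma_j/N)]>0,
\]
where $\Gamma_j$ is a sum of $j$ independent standard exponential variables. Since $\Gamma_j/N$ has mean $j/N$ and variance $j/N^2$,
\begin{equation}\label{LLN}
d_N(j)\to\delta(u)\qquad\text{as }N\to\infty\text{ and }j/N\to u\in[0,\infty).
\end{equation}
A \emph{corridor of length $\ell\ge2$} from $x$ to $y$ consists of $\ell-1$ new states with payoff zero. Once the chain jumps from $x$ into the corridor, it visits these states in order and then enters $y$, making $\ell$ jumps in all. We will also use the following fact, which holds path by path:
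\begin{equation}\label{path}
\text{\parbox{0.8\textwidth}{$J(\cdot,S)$ does not decrease if states with payoff zero are removed from $S$, or if a state with maximal payoff is added to $S$.}}
\end{equation}

A \emph{network} is a nonempty finite set $V$ in which each node $v$ has two inputs $v',v''\in V$ and a threshold $\theta_v\in\{0,1,2,3\}$. The nodes $v,v',v''$ need not be distinct. For $A\subset V$, put $k_v(A):=\one_A(v')+\one_A(v'')$.

\begin{prop}\label{P1}
Let $s,t>0$ be rational numbers with $D:=\delta(s+t)-\delta(s)\delta(t)\ne0$. From a network $V$ one can construct, in polynomial time, a finite irreducible model with the following properties. Its states are the nodes of $V$, one further state $o$, and $O(|V|)$ corridor states. Its weak and strong equilibria coincide. They are the sets $A\cup\{o\}$, where $A\subset V$ solves
\begin{equation}\label{net}
A=\{v:k_v(A)\ge\theta_v\}\quad\text{if }D>0,\qquad\qquad A=\{v:k_v(A)<\theta_v\}\quad\text{if }D<0.
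\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: the model.} Since $D\ne0$ and $r>0$, we have $0<\delta(t)<1$. Fix a rational $p>0$ with
\[
26p<|D|,\qquad 5p<\min\{\delta(t),1-\delta(t)\}.
\]
By \eqref{LLN}, we can fix an integer $N\ge r/p^2$ such that $Ns$ and $Nt$ are integers larger than $1$, and
\[
|d_N(Nu-i)-\delta(u)|\le p^2\qquad\text{for }u\in\{s,t,s+t\},\ i\in\{0,1\}.
\]
On leaving a node $v$, the chain takes one of three corridors. With probability $1-2p$ it takes one of length $Nt$ to $o$. With probability $p$ each, it takes one of length $Ns$ to $v'$ or one of length $Ns$ to $v''$. From $o$ it jumps to a uniformly chosen node. This chain is irreducible.

Put
\[
\mu(k):=(1-2p)\delta(t)+2p\,\delta(s+t)-pDk,\qquad k\in\mathbb{R}.
\]
Let $f(o):=1$, and let $f(v)$ be a rational number, depending only on $\theta_v$, within $p^2$ of $\mu(\theta_v-\frac12)$. Then
\[
|f(v)-\delta(t)|\le2p+\tfrac52p+p^2\le5p,
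\]
and in particular $0<f(v)<1$. None of these constants depends on the network.

\emph{Step 2: every weak equilibrium $S$ has the form $A\cup\{o\}$ with $A\subset V$.} Every mild equilibrium contains $o$, since otherwise its value at $o$ would be less than $1$. Suppose $S$ meets some corridor. Let $x$ be the last state of that corridor which belongs to $S$, let $y$ be its successor, and let $u\in V\cup\{o\}$ be the state to which the corridor leads. We have $J(u,S)\ge f(u)>0$. So with positive probability the chain started at $u$, and therefore also the chain started at $y$, first enters $S$ at a state with positive payoff. As all $d_N(j)$ are positive, $J(y,S)>0$. Then $K(x,S)>0=f(x)$, contradicting Lemma \ref{L1}.

\emph{Step 3: the conditions at the nodes.} Let $S=A\cup\{o\}$ with $A\subset V$. The condition $f\le J(\cdot,S)$ holds at corridor states, and $K(o,S)<1=f(o)$. For a node $v$, set
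\[
C_v(A):=J(v,S)\quad\text{if }v\notin A,\qquad\qquad C_v(A):=K(v,S)\quad\text{if }v\in A.
\]
If $v\notin A$, conditioning on the first corridor gives
\[
C_v(A)=(1-2p)\,d_N(Nt)+p\,W(v')+p\,W(v''),
\]
where $W(u)$ is the expected discounted payoff given that this corridor leads to $u$. If $u\in A$, then $W(u)=d_N(Ns)f(u)$, which is within $p^2+5p$ of $\delta(s)\delta(t)$. If $u\notin A$, the chain proceeds from $u$ directly to $o$ with probability $1-2p$, and otherwise earns an amount in $[0,1]$. In that case $W(u)$ is within $p^2+2p$ of $\delta(s+t)$. Since
\[
\mu(k)=(1-2p)\delta(t)+p\big(k\,\delta(s)\delta(t)+(2-k)\,\delta(s+t)\big),
\]
we obtain $|C_v(A)-\mu(k_v(A))|\le(1-2p)p^2+2p(p^2+5p)=11p^2$.

If $v\in A$, then $\frac{N+r}{N}C_v(A)$ is given by the same expression with one jump fewer along each route. The same estimate applies to it, and the factor $N/(N+r)$ adds an error of at most $p^2$. In both cases, therefore,
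\[
\Big|f(v)-C_v(A)-pD\big(k_v(A)-\theta_v+\tfrac12\big)\Big|\le13p^2<\tfrac12p|D|.
\]
As $k_v(A)-\theta_v$ is an integer, it follows that
\begin{equation}\label{sign}
f(v)-C_v(A)\text{ is nonzero and has the sign of }D\big(k_v(A)-\theta_v+\tfrac12\big).
\end{equation}
By Lemma \ref{L1}, $S$ is a weak equilibrium if and only if $A=\{v:f(v)>C_v(A)\}$, and it is then strong. By \eqref{sign}, this condition is \eqref{net}.
\end{proof}

\begin{lemma}\label{L5}
Let $F:\{0,1\}^n\to\{0,1\}^n$, $n\ge1$, be computed by a Boolean circuit with gates of fan-in at most two. If $D>0$, assume that the circuit uses only AND, OR and constants. Then one can construct, in polynomial time, a network for which the solutions of \eqref{net} are in bijection with the fixed points of $F$. If $D>0$, the bijection is an order isomorphism.
\end{lemma}

\begin{proof}
Let $D>0$. In \eqref{net}, a node with threshold $0,1,2,3$ computes the constant $1$, OR, AND and the constant $0$, respectively. Take as nodes the gates and the $n$ input vertices of the circuit. Give the $j$th input vertex the threshold $1$, and let both of its inputs be the $j$th output of the circuit. A solution of \eqref{net} is determined by its restriction $z$ to the input vertices, and $z$ extends to a solution exactly when $z=F(z)$. The value of each gate is nondecreasing in $z$, so this bijection preserves order in both directions.

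Let $D<0$. Now a node with threshold $2$ computes NAND, which is negation when its two inputs coincide. Compute the coordinatewise negation of $F$ by a circuit of NAND gates, and let the $j$th input vertex negate the $j$th output. The same argument applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}}]
Since $\delta$ is continuous, satisfies \eqref{LS} and is not exponential, there are rational $s,t>0$ with $D>0$.

(i) Identify $\{0,1\}^L$ with the subsets of $L$, and let $F(Z):=\{l\in L:l\le\bigvee Z\}$. This map is monotone, so a circuit of AND, OR and constants computes it. Its fixed points are the sets $\{l:l\le l_0\}$ with $l_0\in L$, and they form a lattice isomorphic to $L$. Apply Lemma \ref{L5} and Proposition \ref{P1}.

(ii) Let $\varphi$ be a formula in conjunctive normal form in $n\ge1$ variables. For $z\in\{0,1\}^{2n}$, let $\varphi^+(z)$ be obtained by substituting $z_i$ for the $i$th variable and $z_{n+i}$ for its negation. Define
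\[
B(z):=\bigvee_{i=1}^n(z_i\wedge z_{n+i}),\qquad T(z):=\varphi^+(z)\wedge\bigwedge_{i=1}^n(z_i\vee z_{n+i}),\qquad F_j(z):=B(z)\vee\big(z_j\wedge T(z)\big).
\]
The only fixed point of $F$ with $B(z)=1$ is $(1,\dots,1)$. The only one with $B(z)=T(z)=0$ is $(0,\dots,0)$. Every $z$ with $B(z)=0$ and $T(z)=1$ is fixed, and these $z$ correspond one-to-one to the satisfying assignments of $\varphi$. By Lemma \ref{L5} and Proposition \ref{P1}, we obtain a model in which the number of weak equilibria, and of strong equilibria, is two more than the number of satisfying assignments. Satisfiability is NP-hard and its counting version is \#P-hard \cite{Valiant}, so (ii) follows.

(iii) For a graph $H$ with edge set $E$, parallel edges allowed, let $\operatorname{mc}(H)$ be the largest fraction of edges that cross a bipartition of the vertices. There are constants $0<\kappa_0<\kappa_1<1$ for which it is NP-hard to distinguish $\operatorname{mc}(H)\ge\kappa_1$ from $\operatorname{mc}(H)\le\kappa_0$; see \cite{ALMSS,Hastad}. We may assume that $H$ has no isolated vertices. Put
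\[
\eta:=\frac{D}{1+\delta(s)}>0,\qquad\phi:=\frac{\delta(t)+\delta(s+t)}{1+\delta(s)},\qquad\psi:=\frac{\delta(t)+\delta(s+t)}2.
\]
Then $\phi,\psi\in(0,1)$, and
\begin{equation}\label{eta}
\phi=\delta(t)+\eta,\qquad\delta(s)\phi=\delta(s+t)-\eta.
\end{equation}

Apart from corridors, the model has a state $x$, a state $o$ with payoff $1$, a state with payoff $\phi$ for each vertex of $H$, and a state with payoff $\psi$ for each of the $2|E|$ oriented edges. Every state is left at rate $N$. From $x$ the chain jumps to a uniformly chosen oriented edge. From an oriented edge $(u,v)$ it either jumps to $u$ or takes a corridor of length $Ns$ to $v$, each with probability $\frac12$. From a vertex it takes a corridor of length $Nt$ to $o$, and from $o$ it jumps to $x$. This chain is irreducible. The payoff $f(x)$ is chosen below, and it does not affect $J(x,R)$ when $x\notin R$.

By \eqref{path}, to maximize $J(x,R)$ over $R\not\ni x$ it suffices to consider sets that contain $o$ and no corridor state. For such a set, the number of jumps until stopping is one of $1$, $2$, $2+Nt$, $1+Ns$ and $1+Ns+Nt$. Replace the corresponding values of $d_N$ by their limits in \eqref{LLN}. By \eqref{eta}, passing through an oriented edge $(u,v)\notin R$ is then worth
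\[
\tfrac12\big(\delta(t)+\eta\one_R(u)\big)+\tfrac12\big(\delta(s+t)-\eta\one_R(v)\big)=\psi+\tfrac\eta2\big(\one_R(u)-\one_R(v)\big),
\]
while stopping there is worth $\psi$. So $J(x,R)$ becomes
\begin{equation}\label{cut}
\psi+\frac{\eta}{4|E|}\sum_{(u,v)\notin R}\big(\one_R(u)-\one_R(v)\big).
\end{equation}
Once the vertices in $R$ are fixed, the best choice of oriented edges keeps exactly the positive terms, and there is one such term for each cut edge. Hence the maximum of \eqref{cut} is $\psi+\frac\eta4\operatorname{mc}(H)$.

Let $\zeta:=\eta(\kappa_1-\kappa_0)/20$. Take $N$ large, with $Ns$ and $Nt$ integers, and replace the payoffs $\phi,\psi$ by nearby rationals, so that $J(x,R)$ is within $\zeta$ of \eqref{cut} for all the sets $R$ considered. These choices do not depend on $H$. Finally, let $f(x)$ be a rational within $\zeta$ of $\psi+\eta(\kappa_0+\kappa_1)/8$. If $\operatorname{mc}(H)\le\kappa_0$, then $f(x)>\max_{R\not\ni x}J(x,R)$, so $x\in S_1$. If $\operatorname{mc}(H)\ge\kappa_1$, the opposite inequality holds, so $x\notin S_1$.
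\end{proof}

\subsection{Proof of Theorem \ref{T4}}

\begin{proof}[\textbf{Proof of Theorem \ref{T4}}]
\emph{Step 1: \eqref{LS} implies (a)--(e).} This direction is essentially \cite[Theorems 2.1 and 2.2]{BZZ}. We derive it here so as to cover general $f$ and exponential $\delta$. Statements (a)--(c) follow from Theorem \ref{T1}.

For (d), we may assume $f\not\equiv0$. Let $R$ be an optimal mild equilibrium. Then $R\supset S_*$ and $J(\cdot,R)=J(\cdot,S_*)=:V$. By Lemma \ref{L2}(iii) and irreducibility, $V(x)\ge e^{-r}\E_x[f(X_1)]>0$ for all $x$. Since $S_*=\Phi_{\rm s}(S_*)\subset\Phi_{\rm s}(R)$, it remains to check \eqref{strong} at $x\in R\setminus S_*$. If $\delta$ is exponential, then
\[
J^\eps(x,R)=\E_x[e^{-r\eps}V(X_\eps)]\le V(x)=f(x).
\]
If not, Lemma \ref{L2}(ii) gives $f(x)=V(x)>K(x,S_*)=K(x,R)$, and Lemma \ref{L1} applies.

For (e), suppose $S_n$ is not a mild equilibrium, and let $x$ maximize $h_{S_n}$. By \eqref{maxp}, $h_R(x)\ge(1-c)\alpha(S_n)>0$ whenever $S_n\subset R\subset\X\setminus\{x\}$. So $x\in S_{n+1}\setminus S_n$. As $\X$ is finite, the sequence $(S_n)$ must stabilize at a mild equilibrium.

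\emph{Step 2: if \eqref{LS} fails, then each of (a)--(e) fails.} By continuity there are rational $s,t>0$ with $D<0$. We use the models of Proposition \ref{P1}. Recall that all their mild equilibria contain $o$. By \eqref{path}, deleting the corridor states from a mild equilibrium leaves a mild equilibrium whose values are at least as large.

First take one node $v$, with $v'=v''=v$ and $\theta_v=1$. Then \eqref{net} has no solution, so the model has no weak equilibrium. Thus (a) and (b) fail. The set $\{v,o\}$ is a mild equilibrium, while $\{o\}$ is not, by \eqref{sign}. So deleting the corridor states from any mild equilibrium leaves $\{v,o\}$. Therefore $\{v,o\}$ is an optimal mild equilibrium which is not even weak, and (d) fails.

Next take two nodes $u,v$, with $u'=u''=v$, $v'=v''=u$ and $\theta_u=\theta_v=1$. By \eqref{sign},
\[
J(v,\{u,o\})>f(v),\qquad J(u,\{v,o\})>f(u),\qquad J(u,\{o\})<f(u).
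\]
So $\{u,o\}$ and $\{v,o\}$ are mild equilibria, and $\{o\}$ is not. By the first two inequalities, an optimal mild equilibrium could contain neither $u$ nor $v$. Deleting its corridor states would then show that $\{o\}$ is a mild equilibrium, which is false. Thus (c) fails.

Finally, if $R$ is a mild equilibrium containing $S_n$ and $x\notin R$, then $f(x)\le J(x,R)$ shows that $x\notin S_{n+1}$. By induction, $S_\infty$ lies in every mild equilibrium. In the two-node model this gives $S_\infty\subset\{o\}$, so (e) fails.

\emph{Step 3: hardness.} Again let $D<0$. Given a Boolean formula $\varphi$ in $n\ge1$ variables, let $F(z):=z$ if $z$ satisfies $\varphi$, and let $F(z)$ be the coordinatewise negation of $z$ otherwise. The fixed points of $F$ are the satisfying assignments. By Lemma \ref{L5} and Proposition \ref{P1}, we obtain in polynomial time a model whose weak and strong equilibria coincide, and which has one if and only if $\varphi$ is satisfiable.
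\end{proof}

\section{Examples illustrating Theorems \ref{T1}, \ref{T2} and \ref{T4}}

Recall that $d_N(1)=\int_0^\infty\delta(t)Ne^{-Nt}dt$. We first run the greedy rule on the chain of \cite[Example 3.1]{BZZ}.

\begin{Example}
Let $\X=\{1,2,3,4\}$, $f=(10,40,46,100)$, $\delta(t)=1/(1+3t)$ and
\[
Q=\begin{bmatrix}-3&1&1&1\\0&-1&0&1\\0&0.4&-2&1.6\\1&1&1&-3\end{bmatrix}.
\]
Here $d_1(1)\approx0.3856$, $d_2(1)\approx0.5173$ and $d_3(1)\approx0.5963$. If $4\in G$ and $1\notin G$, then $J(1,G)\ge\frac{100}3d_3(1)>10$, so state $1$ has negative regret.

(i) For $G_0=\emptyset$ the regret is $f$. Hence $G_1=\{4\}$.

(ii) We have $J(2,G_1)=100\,d_1(1)\approx38.56$ and
\[
J(3,G_1)=80\,d_2(1)+20\big(2d_1(1)-d_2(1)\big)\approx46.46.
\]
Only state $2$ has positive regret, and $G_2=\{2,4\}$.

(iii) Now $J(3,G_2)=88\,d_2(1)\approx45.52<46$. Hence $G_3=\{2,3,4\}$. No positive regret remains, so $S_*=G_3$.

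State $1$ has positive regret in step (i) but is not in $S_*$, so one cannot simply add all states with positive regret. Also $K(1,\X)=31>f(1)$, which shows that $\X$ is not a weak equilibrium. Thus $S^{\rm w}=S_*$, and the weak equilibrium is unique.
\end{Example}

\begin{Example}
Let $\delta$ satisfy \eqref{LS} and be non-exponential, so that $1/(1+r)<d_1(1)$. Let $\X=\{0,1,\dots,n\}$. Each state $i\ge1$ jumps to $0$ at rate $1$, and $0$ jumps to each $i\ge1$ at rate $1$. Put $f(0)=1$, and choose the other payoffs strictly between $1/(1+r)$ and $d_1(1)$. By Lemma \ref{L1}, every set containing $0$ is a strong equilibrium. So $n+1$ states can carry a Boolean lattice of $2^n$ strong equilibria. The case $n=1$ is in \cite[Section 4]{BZZ}.

Here joins and meets are unions and intersections. This is not so in general, since Theorem \ref{T3}(i) also produces non-distributive lattices.
\end{Example}

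The necessity of \eqref{LS} cannot be detected with two states.

\begin{Example}
Let $\delta(t)=\exp(-\int_0^t\rho(u)du)$, where $\rho=1$ on $[1,2)$ and $\rho=3$ elsewhere. Then $r=3$ and $\delta(t)\ge e^{-rt}$. Consider an irreducible model on $\{a,b\}$ with $f(a)\ge f(b)$ and $\lambda_b=N$. If $f(b)\le d_N(1)f(a)$, then $\{a\}$ is a weak equilibrium. Otherwise $f(b)>\frac N{N+r}f(a)$, and $\{a,b\}$ is a weak equilibrium. However, $\delta(2)^2=e^{-8}>e^{-10}=\delta(4)$. By Theorem \ref{T4}, some larger finite model has no weak equilibrium.
\end{Example}

\section{Exact Gap between the Best and the Worst Equilibrium}

By Theorem \ref{T1}, selves who coordinate on a larger region are no better off at any state. We now find the largest possible loss. Put
\[
\Delta:=\max_{t\ge0}\big(\delta(t)-e^{-rt}\big).
\]

\begin{prop}\label{gap}
Suppose \eqref{LS} holds. In every model, each weak equilibrium $S$ satisfies
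\[
0\le J(x,S_*)-J(x,S)\le\Delta\,\sup f,\qquad x\in\X.
\]
The constant $\Delta$ cannot be lowered, even for strong equilibria of finite irreducible models.
\end{prop}

\begin{proof}
The first inequality is part of Theorem \ref{T1}. Let $\tau:=\tau_{S_*}$. By Lemma \ref{L2}(iii), optional sampling and $J(\cdot,S)\ge f$,
\[
J(x,S)\ge\E_x[e^{-r\tau}f(X_\tau)]\ge\E_x[\delta(\tau)f(X_\tau)]-\Delta\sup f.
\]
This is the second inequality.

For sharpness we may assume that $\delta$ is not exponential, since otherwise $\Delta=0$. Fix $t>0$ and an integer $n\ge1$, and put $N:=n/t$. Let $X$ move along the cycle $0\to1\to\dots\to n\to0$ at rate $N$. Choose $\gamma$ with
\[
\frac N{N+r}<\gamma<d_N(1),
\]
and let $f(i):=\gamma^{n-i}$, so that $\sup f=1$. The lower bound on $\gamma$ gives $f>K(\cdot,\X)$, so $\X$ is a strong equilibrium. The upper bound and \eqref{LS} give
\[
J(i,\{n\})=d_N(n-i)\ge d_N(1)^{n-i}\ge f(i),
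\]
so $S_*=\{n\}$. Therefore $J(0,S_*)-J(0,\X)=d_N(n)-\gamma^n$. Let $\gamma\searrow N/(N+r)$ and then $n\to\infty$. By \eqref{LLN}, the difference tends to $\delta(t)-e^{-rt}$. Since $t$ was arbitrary, the proof is complete.
\end{proof}

For exponential discounting $\Delta=0$, and all weak equilibria have the same value. For $\delta(t)=1/(1+\beta t)$ we have $r=\beta$, and
\[
\Delta=\max_{u\ge0}\Big(\frac1{1+u}-e^{-u}\Big)\approx0.2036
\]
for every $\beta>0$.

\end{document}
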